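# Convergence of the Richardson-like iteration for the Karcher mean from distant starting points

Claude

*Autonomous unpublished manuscript*

**Abstract**

Bini and Iannazzo proved that their Richardson-like iteration converges locally to the Karcher mean of positive definite $n\times n$ matrices $A_1,\dots,A_k$. We prove that, with their step size evaluated at the current iterate, it stays positive definite and converges from every $X_0$ such that $\frac1k\sum_i\log(X_0^{-1/2}A_iX_0^{-1/2})>-I$. The constant in this condition is optimal. The condition holds for the harmonic mean and for an explicit scalar multiple of any positive definite matrix. For these starting points we give a spectral norm error bound with no explicit dependence on $n$ or $k$. We also show that the iteration can break down when started from the Cheap mean, which answers a question of Bini and Iannazzo in the negative.

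**Keywords:** Matrix geometric mean; Karcher mean; Richardson iteration; Cheap mean

## 1. Introduction

Positive definite data in imaging, elasticity and radar are commonly averaged by the Karcher mean. Throughout, *positive* means real symmetric positive definite. The Karcher mean $G$ of positive $n\times n$ matrices $A_1,\dots,A_k$ is the minimizer of

$$f(X)=\frac1{2k}\sum_{i=1}^k\delta^2(X,A_i),\qquad \delta(X,Y)=\|\log(X^{-1/2}YX^{-1/2})\|_F .$$

It is also the only positive zero of the residual

$$S(X)=\frac1k\sum_{i=1}^kL_i(X),\qquad L_i(X)=\log(X^{-1/2}A_iX^{-1/2});$$

see [2, 8]. To compute it, Bini and Iannazzo [4] proposed the iteration

$$X_{\nu+1}=X_\nu^{1/2}\bigl(I+\theta_\nu S(X_\nu)\bigr)X_\nu^{1/2}.\tag{1}$$

Their parameter $\vartheta$ is our $\theta/k$. Let $s_i(X)$ be the logarithm of the condition number of $X^{-1/2}A_iX^{-1/2}$, and put

$$\ell(X)=\frac1k\sum_{i=1}^kh(s_i(X)),\qquad h(x)=\frac x2\coth\frac x2,\qquad \ell_*=\ell(G).$$

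Theorems 1 and 2 of [4] give convergence from a sufficiently small neighborhood of $G$, and lead to the step $\theta=1/\ell_*$ [4, eq. (9)]. As $G$ is unknown, the adaptive algorithm of that paper uses

$$\theta_\nu=1/\ell(X_\nu).\tag{2}$$

Its authors recommend starting from the Cheap mean [3], and ask for a proof that this always gives convergence [4, Section 5].

The closest later result that we know is due to Ferri, Loi, Serra-Capizzano and Tento [5, Theorem 1]. If $aI\le A_i,X_0\le bI$ and the step is a constant $\theta\le1/(2+4\log(b/a))$, they prove that (1) converges, with dimension-independent bounds in normalized Schatten norms of finite index. This needs no further condition on $X_0$, but it never covers the step (2). Indeed, $\ell\le1+\log(b/a)$ on their interval, so (2) is at least twice their largest step. The ratio is unbounded, since $\ell$ is invariant under simultaneous congruence while $b/a$ is not.

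Global convergence is known for other algorithms, such as line search methods [6, 7] and the majorization-minimization method of T. Zhang [14], who points out that the step rule of [4] has only a local guarantee. Formulas and bounds for the Riemannian Hessian of $f$ are given in [9, 12]. Its spectrum at $X$ lies in $[1,\ell(X)]$, which suggests the longer step $2/(1+\ell(X))$.

We prove that (1) converges whenever $S(X_0)>-I$, for all steps between (2) and this longer one, with no line search or safeguard. If $S(X_0)\ge-\frac14I$ and $r_0=\|S(X_0)\|$, then $4r_0+2\ell_*\log(r_0/\varepsilon)$ steps suffice for accuracy $\varepsilon$ in the spectral norm. Every positive matrix satisfies this condition after multiplication by an explicit scalar. Some condition on $X_0$ is needed: we construct $3\times3$ data for which the Cheap mean exists, but the first iterate obtained from it is not positive. The main tool is a one-sided bound, in the Loewner order, for the change of the residual during a step.

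Section 2 contains the convergence theorems, and also treats the exponential variant of (1). Section 3 proves the one-step estimates. Section 4 deals with starting points, constant steps and the counterexample, and Section 5 lists what remains open.

We end with some notation. Inequalities between symmetric matrices refer to the Loewner order, and $\|\cdot\|$ is the Euclidean or spectral norm. We write $\operatorname{spr}Z=\lambda_{\max}(Z)-\lambda_{\min}(Z)$, so that $s_i(X)=\operatorname{spr}L_i(X)$. Errors are measured by the Thompson distance $\delta_\infty(X,Y)=\|\log(X^{-1/2}YX^{-1/2})\|$. We use freely the Schur product theorem, the operator concavity of the logarithm, and the divided difference and integral formulas for its Fréchet derivative [1].

## 2. Solving the Karcher equation from a distant starting point

The scalar case indicates what can be hoped for. There $\ell=1$, and a step with $\theta=1$ is positive exactly when $S>-1$. The new residual is $S-\log(1+S)$. We shall see that the same threshold works for matrices, with a similar decrease of the residual.

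We first collect some elementary facts. The function $h$, with $h(0)=1$, is even and convex, and satisfies $h(x)\ge\max\{1,|x|/2\}$ and $|h'|\le\frac12$. Hence

$$\operatorname{spr}S(X)\le\frac1k\sum_is_i(X)\le2\ell(X).\tag{3}$$

If $\alpha X\le Y\le\beta X$ with $\alpha>0$, comparison of Rayleigh quotients gives

$$|s_i(X)-s_i(Y)|\le\log(\beta/\alpha),\qquad|\ell(X)-\ell(Y)|\le\tfrac12\log(\beta/\alpha).\tag{4}$$

Yamazaki [11] proved that if positive matrices $B_i$ satisfy $\sum_i\log B_i\le0$, then their Karcher mean is at most $I$. Since the mean commutes with congruences and with inversion, this yields

$$e^{\lambda_{\min}(S(X))}X\le G\le e^{\lambda_{\max}(S(X))}X.\tag{5}$$

In particular,

$$\delta_\infty(X,G)\le\|S(X)\|,\qquad|\ell(X)-\ell_*|\le\tfrac12\operatorname{spr}S(X)\le\|S(X)\|.\tag{6}$$

Given a positive $X$ and a symmetric $W$, define

$$X(t)=X^{1/2}e^{tW}X^{1/2},\qquad Z_i(t)=\log\bigl(e^{-tW/2}e^{L_i(X)}e^{-tW/2}\bigr).\tag{7}$$

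Write $X^{1/2}e^{tW/2}=X(t)^{1/2}Q$ with $Q$ orthogonal. Then $Z_i(t)=Q^TL_i(X(t))Q$, with the same $Q$ for all $i$. The matrix $M=e^{Z_i(t)}$ satisfies $\dot M=-\frac12(WM+MW)$. Thus, in an orthonormal basis in which $Z_i(t)=\operatorname{diag}(z_j)$ and $W=(w_{jm})$, the divided difference formula gives

$$(\dot Z_i(t))_{jm}=-\frac{e^{z_j}+e^{z_m}}2\,\frac{z_j-z_m}{e^{z_j}-e^{z_m}}\,w_{jm}=-h(z_j-z_m)\,w_{jm}.\tag{8}$$

This is the known Hessian formula; see [9, 12] and [5, Lemma 2].

The next result replaces the first order expansion of [4, Theorem 1] by inequalities with no remainder term.

**Theorem 1.** *Let $X$ be positive, let $0<\theta\le2/(1+\ell(X))$, and put $X'=X^{1/2}(I+\theta S(X))X^{1/2}$.*

*(i) If $S(X)\ge-cI$ with $\frac14\le c<1$, then $X'$ is positive and*

$$S(X')\ge-\Bigl(1-\frac\theta{120}\Bigr)cI.$$

*(ii) If $S(X)\ge-\frac14I$, then*

$$\|S(X')\|\le\|S(X)\|-\tfrac12\log\bigl(1+\theta\|S(X)\|\bigr).$$

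Section 3 is devoted to the proof, but positivity can be seen at once. With $\Lambda=1/\theta$, the step restriction reads $\ell(X)\le2\Lambda-1$, and so $\Lambda\ge1$. If $S(X)\ge-cI$ with $c<1$, then $I+\theta S(X)$ is positive, and (3) gives

$$\operatorname{cond}(I+\theta S(X))\le1+\frac{4\Lambda-2}{\Lambda-c}\le5+\frac2{\Lambda-c}.\tag{9}$$

Our main result follows from Theorem 1.

**Theorem 2.** *Let $X_0$ be positive with $S(X_0)>-I$, and let the steps in (1) satisfy*

$$\frac1{\ell(X_\nu)}\le\theta_\nu\le\frac2{1+\ell(X_\nu)}.$$

*Then every $X_\nu$ is positive and $X_\nu\to G$. If moreover $S(X_0)\ge-\frac14I$, then $r_\nu=\|S(X_\nu)\|$ is nonincreasing and*

$$\delta_\infty(X_\nu,G)\le r_\nu\le r_0\exp\Bigl(-\frac{\nu-4r_0}{2\ell_*}\Bigr),\qquad\nu\ge0.\tag{10}$$

*Proof.* Choose $c_0\in[\frac14,1)$ with $S(X_0)\ge-c_0I$, and put $c_{\nu+1}=\max\{\frac14,(1-\theta_\nu/120)c_\nu\}$. By Theorem 1(i) and induction, $X_\nu$ is positive and $S(X_\nu)\ge-c_\nu I$. By (4) and (9),

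$$\ell(X_{\nu+1})\le\ell(X_\nu)+\tfrac12\log\Bigl(5+\frac2{1-c_0}\Bigr).$$

So $\ell(X_\nu)$ grows at most linearly, and $\sum_\nu\theta_\nu=\infty$. Therefore $c_\nu=\frac14$ for large $\nu$, and it suffices to prove the second assertion.

Assume then that $S(X_\nu)\ge-\frac14I$ for all $\nu$. If some $r_\nu$ vanishes, the sequence is constant from there on, so we need only consider nonzero residuals. By (6), $1/\theta_\nu\le\ell_*+r_\nu$. Theorem 1(ii) and $\log(1+x)\ge x/(1+x)$ give

$$r_{\nu+1}\le r_\nu-\frac{r_\nu}{2\ell_*+4r_\nu}.$$

The function $\Phi(r)=2\ell_*\log r+4r$ is concave, with $\Phi'(r)=(2\ell_*+4r)/r$. Hence $\Phi(r_{\nu+1})\le\Phi(r_\nu)-1$, and so $2\ell_*\log r_\nu\le\Phi(r_0)-\nu$. Together with (6), this proves (10). $\square$

We comment on the sharpness of the three quantities in this theorem.

*The threshold.* If all $A_i=I$ and $X_0=eI$, then $S(X_0)=-I$, $\theta_0=1$ and $X_1=0$. So the hypothesis cannot even be weakened to $S(X_0)\ge-I$.

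*The step.* For $k=2$ and $A_1=A_2^{-1}=\operatorname{diag}(e^{s/2},e^{-s/2})$, formula (8) shows that the derivative of a step at $G=I$ has the eigenvalue $1-\theta\ell_*$. Thus $G$ is unstable for $\theta>2/\ell_*$, while the upper limit in the theorem equals $2/(1+\ell_*)$ at $G$.

*The rate.* Taking determinants in (1) gives

$$\operatorname{tr}S(X_{\nu+1})=\operatorname{tr}S(X_\nu)-\operatorname{tr}\log(I+\theta_\nu S(X_\nu))\ge(1-\theta_\nu)\operatorname{tr}S(X_\nu).$$

Suppose that the $A_i$ are not all proportional, so that $\ell>1$ everywhere. If $S(X_0)\ge0$, $X_0\ne G$ and (2) is used, it follows that $\liminf r_\nu^{1/\nu}\ge1-1/\ell_*$. So the exponent in (10) is optimal up to a factor which tends to $2$ as $\ell_*\to\infty$.

### 2.1. The exponential iteration

Bini and Iannazzo also obtain local convergence for the gradient iteration

$$X_{\nu+1}=X_\nu^{1/2}\exp(\theta_\nu S(X_\nu))X_\nu^{1/2}.\tag{11}$$

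For (11) no condition on $X_0$ is needed, because $\ell(X)$ bounds the second derivative of $f$ along the whole of every unit speed geodesic through $X$. The lower bound in (12) below is the familiar strong convexity of $f$. The upper bound refines, for positive matrices, the comparison inequality of H. Zhang and Sra [13], which gives $h(\sqrt2\,\delta(X,A_i))$ in place of $h(s_i(X))$.

**Theorem 3.** *For every positive $X$ and symmetric $W$,*

$$\tfrac12\|W\|_F^2\le f(X^{1/2}e^WX^{1/2})-f(X)+\operatorname{tr}(S(X)W)\le\tfrac12\ell(X)\|W\|_F^2.\tag{12}$$

*If $0<\omega<2$ and $\theta_\nu=\omega/\ell(X_\nu)$, then (11) converges to $G$ from every positive $X_0$, and*

$$f(X_{\nu+1})-f(G)\le\Bigl(1-\frac{\omega(2-\omega)}{\ell(X_\nu)}\Bigr)\bigl(f(X_\nu)-f(G)\bigr).$$

*Proof.* Let $W\ne0$. We have $f(X(t))=\frac1k\sum_i\frac12\|Z_i(t)\|_F^2$. By (8), the first derivative of $\frac12\|Z_i\|_F^2$ is $-\operatorname{tr}(Z_iW)$, and the second is

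$$\sum_{j,m}h(z_j-z_m)w_{jm}^2\ge\|W\|_F^2.$$

For the upper bound, write $h(x)=g(\sinh^2(x/2))$, where

$$g(u)=\int_0^1\frac{1+u}{1+u(1-\xi^2)}\,d\xi$$

is increasing and concave for $u\ge0$. By (7), the quantity

$$\sum_{j,m}w_{jm}^2\sinh^2\frac{z_j-z_m}2=\tfrac12\operatorname{tr}\bigl(We^{Z_i(t)}We^{-Z_i(t)}\bigr)-\tfrac12\|W\|_F^2$$

does not depend on $t$. At $t=0$ it is at most $\|W\|_F^2\sinh^2(s_i(X)/2)$. Jensen's inequality with weights $w_{jm}^2/\|W\|_F^2$ therefore bounds the second derivative by $h(s_i(X))\|W\|_F^2$ for all $t$. This proves (12).

The lower bound in (12) gives $\|S(X)\|_F^2\ge2(f(X)-f(G))$. The upper bound with $W=\theta_\nu S(X_\nu)$ then gives the stated decrease. The iterates stay in a compact sublevel set of $f$, on which $\ell$ is bounded, so $f(X_\nu)\to f(G)$. Finally, (12) at $G$ gives $\delta^2(X_\nu,G)\le2(f(X_\nu)-f(G))$. $\square$

## 3. Proof of Theorem 1

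Fix $X$, and write $S,L_i,s_i,\ell$ for the values at $X$. Put $\psi=h-1$. For a symmetric $Z$ with eigenvalues $z_j$, let $K_Z$ be the linear map which, in an orthonormal eigenbasis of $Z$, multiplies the $(j,m)$ entry of a matrix by $\psi(z_j-z_m)$.

Let $W$ be symmetric and $S'=\frac1k\sum_iZ_i(1)$. Then $S'$ is orthogonally similar to $S(X^{1/2}e^WX^{1/2})$, and (8) gives

$$S'=S-W-\mathcal K(W),\qquad\mathcal K=\frac1k\sum_i\int_0^1K_{Z_i(t)}\,dt.\tag{13}$$

The map $\mathcal K$ depends on $W$, but once $W$ is fixed it is linear, and $\mathcal K(I)=0$.

The first lemma bounds $\mathcal K$ from one side. It uses Schoenberg's classical passage from squared Hilbert space distances to Gram matrices [10], with a base point adapted to the spectrum.

**Lemma 4.** *There is a symmetric $N$ with $0\le N\le\frac12I$ such that, for every $U\ge0$,*

$$\mathcal K(U)\le\Bigl(\frac{\ell-1}2+\frac{\operatorname{spr}W}8\Bigr)U-NU-UN.$$

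*Proof.* We have

$$\psi(x)=\sum_{m\ge1}\frac{2x^2}{x^2+4\pi^2m^2},\qquad \frac{x^2}{x^2+a^2}=\int_0^\infty(1-\cos x\tau)\,ae^{-a\tau}\,d\tau\quad(a>0).$$

So $\psi(x)=\int_0^\infty(1-\cos x\tau)\,d\mu(\tau)$ for a positive measure $\mu$. Regard $L^2(\mu;\mathbb C)$ as a real Hilbert space. Its elements $\eta_x(\tau)=e^{\mathrm ix\tau}-1$ satisfy $\psi(x-y)=\frac12\|\eta_x-\eta_y\|^2$.

Let $Z$ be symmetric with extreme eigenvalues $\alpha\le\beta$. Put $s=\beta-\alpha$ and $\bar\eta=(\eta_\alpha+\eta_\beta)/2$. By the parallelogram law,

$$v(x):=\tfrac12\|\eta_x-\bar\eta\|^2=\tfrac12\psi(x-\alpha)+\tfrac12\psi(x-\beta)-\tfrac14\psi(s).$$

The kernel $v(x)+v(y)-\psi(x-y)=\langle\eta_x-\bar\eta,\eta_y-\bar\eta\rangle$ is positive semidefinite. The Schur product theorem thus gives $K_Z(U)\le v(Z)U+Uv(Z)$ for $U\ge0$.

The function $v$ is convex and symmetric about $(\alpha+\beta)/2$. Its maximum on $[\alpha,\beta]$ is $\psi(s)/4$, which exceeds its minimum by

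$$\tfrac12\psi(s)-\psi(s/2)=\tfrac12+\tfrac12h(s)-h(s/2)\le\tfrac12,$$

because $\coth$ decreases on $(0,\infty)$. Hence $N_Z=\frac14\psi(s)I-v(Z)$ satisfies $0\le N_Z\le\frac12I$, and

$$K_Z(U)\le\tfrac12\psi(\operatorname{spr}Z)\,U-N_ZU-UN_Z.$$

By (4), $\psi(\operatorname{spr}Z_i(t))\le\psi(s_i)+\frac t2\operatorname{spr}W$. Averaging over $i$ and $t\in[0,1]$ proves the lemma, with $N$ the average of the matrices $N_{Z_i(t)}$. $\square$

When $I+\theta S$ is nearly singular, we need a bound that does not involve $\operatorname{spr}W$.

**Lemma 5.** *If $W$ commutes with $S$, then $S'\ge S-W-2(\ell-1)I$.*

*Proof.* The linear map

$$J(Y)=\int_0^\infty(e^W+\tau I)^{-1}e^{W/2}Ye^{W/2}(e^W+\tau I)^{-1}\,d\tau$$

preserves the Loewner order and fixes every matrix commuting with $W$. By operator concavity, the logarithm lies below its tangent at $e^W$. That is,

$$\log(e^{W/2}Be^{W/2})\le W+J(B-I)\qquad\text{for positive }B.\tag{14}$$

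Fix $i$, and put $s=s_i$ and $\beta=s/(e^s-1)$, with $\beta=1$ if $s=0$. Choose $m\in\mathbb R$ so that the spectrum of $mI-L_i$ lies in $[\log\beta,\log\beta+s]$. The convex function $e^x-1-x$ takes the same value at both ends of this interval. This value, the logarithm of Specht's ratio, is

$$\beta-1-\log\beta=\psi(s)+\log\frac{\sinh(s/2)}{s/2}=\psi(s)+\int_0^s\frac{\psi(x)}x\,dx\le2\psi(s),$$

where we used that $\psi(x)/x$ increases. So $B=e^{mI-L_i}$ satisfies $B-I\le mI-L_i+2\psi(s_i)I$. For this $B$ the left side of (14) is $mI-Z_i(1)$, whence

$$Z_i(1)\ge J(L_i)-W-2\psi(s_i)I.$$

Now average over $i$ and use $J(S)=S$. $\square$

From here on, $W=\log(I+\theta S)$ and $\Lambda=1/\theta$. Thus $S'$ is orthogonally similar to $S(X')$, and

$$S=\Lambda(e^W-I),\qquad\tfrac12(\ell-1)\le\Lambda-1.$$

**Proof of (i).** Suppose first that $\Lambda-1\le2c/9$. For every $\lambda>-\Lambda$,

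$$\lambda-\log(1+\lambda/\Lambda)\ge1-\Lambda+\log\Lambda\ge-\tfrac12(\Lambda-1)^2\ge-\tfrac19(\Lambda-1).$$

Lemma 5 gives $S'\ge-\frac{37}9(\Lambda-1)I\ge-\frac{74}{81}cI$. This suffices, since $\theta\le1$.

Suppose now that $\Lambda-1>2c/9$. Put

$$p=\Lambda-c,\qquad q=\Lambda+\tfrac13,\qquad y=\theta c,\qquad b=\log(\Lambda/p)=-\log(1-y).$$

Then $p>\frac29$ and $y<\frac9{11}$. By (9), $\operatorname{spr}W\le\log14<\frac83$. The matrix $U=W+bI$ is positive semidefinite, and it satisfies $S=-cI+p(e^U-I)$ and $\mathcal K(W)=\mathcal K(U)$. By (13) and Lemma 4,

$$S'\ge(b-c)I+p(e^U-I-U)-(c+\tfrac13)U+NU+UN.$$

Let $x$ be a unit vector and $u=\|Ux\|$. Since $\|N-\frac14I\|\le\frac14$,

$$x^T(NU+UN)x\ge\tfrac12x^TUx-\tfrac12u.$$

Also $x^TUx\le u$, and Jensen's inequality gives $x^TU^jx\ge u^j$ for $j\ge2$. As $c\ge\frac16$, we obtain

$$x^TS'x\ge b-c+p(e^u-1-u)-(c-\tfrac16)u-\tfrac12u=b-c+p(e^u-1)-qu.$$

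The right side is smallest at $u=\log(q/p)=b+\log(q/\Lambda)$. Moreover,

$$q\log(q/\Lambda)-\tfrac13=\int_\Lambda^q\log(\tau/\Lambda)\,d\tau\le\frac\theta{18}.$$

It follows that $S'\ge-c'I$, where $c'=(\Lambda-\frac23)b+\theta/18$.

It remains to compare $c'$ with $c$. Since $b/y-1\ge y/2\ge y/(18c)$ and $c<1$,

$$c'-c=c\Bigl(\frac by-1\Bigr)+\frac y{18c}-\frac{2b}3\le\frac by-1+\frac y{18}-\frac{2b}3=:F(y).$$

The expansion

$$\frac{F(y)}y=-\frac19+\sum_{j\ge3}\frac{j-2}{3j(j+1)}\,y^{j-1}$$

shows that $F(y)/y$ increases. At $y=\frac9{11}$ it equals $\frac{11}9\bigl(\frac59\log\frac{11}2-\frac{21}{22}\bigr)<-0.009<-\frac1{120}$. Hence $c'\le c-y/120=(1-\theta/120)c$. $\square$

**Proof of (ii).** We may assume $r=\|S\|>0$. Redefine

$$a=\log(1+\theta r),\qquad b=-\log\bigl(1-\theta\min\{r,\tfrac14\}\bigr),\qquad d=a+b,$$

so that $-bI\le W\le aI$. If $0\le U\le dI$ and $x$ is a unit vector, then $N\ge2N^2$ gives

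$$2\langle Nx,Ux\rangle=d\langle Nx,x\rangle+2\bigl\langle Nx,(U-\tfrac d2I)x\bigr\rangle\ge2d\|Nx\|^2-d\|Nx\|\ge-\frac d8.$$

By Lemma 4, every such $U$ satisfies

$$\mathcal K(U)\le\bigl(\Lambda-1+\tfrac d8\bigr)U+\tfrac d8I.\tag{15}$$

Let $E(w)=\Lambda(e^w-1-w)\ge0$, so that $S-W=E(W)+(\Lambda-1)W$. Using (13) and (15), first with $U=W+bI$ and then with $U=aI-W$, we find

$$-\Bigl((\Lambda-1)b+\frac{d^2+d}8\Bigr)I\le S'\le E(W)+\frac d8(aI-W)+\Bigl((\Lambda-1)a+\frac d8\Bigr)I.$$

The upper bound is a convex scalar function applied to $W$, so it is enough to evaluate that function at $a$ and $-b$. Note that $E(a)+(\Lambda-1)a=r-a$. The desired bound $\|S'\|\le r-a/2$ therefore follows from the three scalar inequalities

$$\frac d8-\frac a2\le0,\tag{16}$$

$$E(-b)-E(a)+\frac{d^2+d}8-\frac a2\le0,\tag{17}$$

$$(\Lambda-1)b-r+\frac{d^2+d}8+\frac a2\le0.\tag{18}$$

Let first $r\le\frac14$, and put $y=\theta r\le\frac14$. Then $\frac78y\le a\le y$ and $b\ge y+y^2/2$. The functions $(b/y-1)/y$ and $(d/y-2)/y$ have power series with nonnegative coefficients. Evaluating them at $y=\frac14$ gives

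$$b/y-1\le0.61y,\qquad d/y-2\le0.18y.$$

In particular $d\le2.05y$, which proves (16) and gives

$$(d^2+d)/8\le0.257y+0.526y^2\le0.39y.$$

Since $E(-b)-E(a)=r(d/y-2)\le0.045y$, the left side of (17) is at most $(0.045+0.39-0.4375)y<0$. Since $\Lambda b-r=r(b/y-1)\le0.16y$, the left side of (18) is at most

$$0.16y-y-0.5y^2+0.257y+0.526y^2+0.5y=-0.083y+0.026y^2<0.$$

For $r\ge\frac14$, keep $\Lambda$ fixed and regard $r=\Lambda(e^a-1)\ge a$ as a function of $a$. Now $b\le\log\frac43$ is constant, and $E'(a)=r$. The left sides of (16)–(18) have derivatives

$$-\frac38,\qquad-r+\frac d4-\frac38,\qquad-\Lambda-r+\frac d4+\frac58$$

with respect to $a$. All three are negative, because $d\le r+\log\frac43$ and $\Lambda\ge1$. So the inequalities extend from $r=\frac14$ to all larger $r$. $\square$

## 4. Implementation issues

Starting points for Theorem 2 are easy to find. Let $H=(\frac1k\sum_iA_i^{-1})^{-1}$ be the harmonic mean. Operator concavity of the logarithm gives

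$$S(X)\ge-\log(X^{1/2}H^{-1}X^{1/2}).$$

Hence *every positive $X_0<eH$ gives convergence*, and (10) holds whenever $X_0\le e^{1/4}H$.

Alternatively, any positive guess $Y$ can be rescaled. Since $S(\alpha Y)=S(Y)-(\log\alpha)I$ and $\ell(\alpha Y)=\ell(Y)$, the matrix

$$X_0=e^{\lambda_{\min}(S(Y))}\,Y\tag{19}$$

satisfies $S(X_0)\ge0$ and $r_0=\operatorname{spr}S(Y)\le2\ell(Y)$. The extra cost is one eigenvalue computation.

In [4] it is also suggested to compute the step only once. After the scaling (19), half of that step is always safe.

**Corollary 6.** *Let $Y$ be positive, define $X_0$ by (19), and use the constant step $\theta=1/(2\ell(Y))$ in (1). Then all iterates are positive, and*

$$\delta_\infty(X_\nu,G)\le r_\nu\le(1-\theta/3)^\nu r_0.$$

*Proof.* We have $s+\frac98\le3h(s)$ for $s\ge0$. This follows from $h\ge1$ when $s\le\frac{15}8$, from $h(s)\ge s/2$ when $s\ge\frac94$, and from $h(\frac{15}8)>\frac98$ in between. By (3), $r_0+\frac98\le3\ell(Y)$.

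Suppose inductively that $X_\nu$ is positive, $S(X_\nu)\ge-\frac14I$ and $r_\nu\le r_0$. Applying (6) at $X_\nu$ and at $Y$ gives

$$1+\ell(X_\nu)\le1+\ell(Y)+\tfrac12r_0+\tfrac12(r_0+\tfrac14)\le4\ell(Y)=2/\theta.$$

So Theorem 1 applies, and part (i) preserves positivity and the lower bound on the residual. Since $\theta r_\nu\le1$ and $\log(1+x)\ge\frac23x$ on $[0,1]$, part (ii) gives $r_{\nu+1}\le(1-\theta/3)r_\nu$. $\square$

### 4.1. A breakdown from the Cheap mean

The Cheap mean [3] is the common limit, when it exists, of the sequences defined by $A_i^{(0)}=A_i$ and

$$A_i^{(\nu+1)}=A_i^{(\nu)}\exp\Bigl(\frac1k\sum_{j=1}^k\log\bigl((A_i^{(\nu)})^{-1}A_j^{(\nu)}\bigr)\Bigr).\tag{20}$$

After the scaling (19) it is a safe starting point, like any positive matrix. Without scaling it can fail. Consider the unit vectors

$$v_j=\tfrac13\bigl(1,\ \sqrt8\cos\tfrac{2\pi j}3,\ \sqrt8\sin\tfrac{2\pi j}3\bigr)^T,\qquad j=1,2,3.$$

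They satisfy $v_i^Tv_j=-\frac13$ for $i\ne j$, and $\sum_jv_jv_j^T=\frac13\operatorname{diag}(1,4,4)$. With $R=4k$, let

$$A_j=\exp(-Rv_jv_j^T)\quad(j\le3),\qquad A_j=I\quad(4\le j\le k).\tag{21}$$

These matrices have norm $1$, which is the normalization used in the experiments of [4].

**Theorem 7.** *For all sufficiently large $k$, the Cheap mean $C_k$ of the matrices (21) exists. If $X_0=C_k$, and $\theta_0$ is either $1/\ell(C_k)$ or $1/\ell_*$, then the matrix $X_1$ in (1) has a negative eigenvalue.*

*Proof.* All implied constants below are independent of $k$. Put

$$C=\exp\bigl(-\tfrac43\operatorname{diag}(1,4,4)\bigr).$$

Then $A_j^{(1)}=C$ for $j\ge4$.

*The other three matrices are bounded after one step.* By symmetry it suffices to treat $A_1^{(1)}$. Use an orthonormal basis beginning with $v_1$, so that $D=A_1^{-1/2}=\operatorname{diag}(e^{R/2},1,1)$. Then

$$A_1^{(1)}=D^{-1}e^YD^{-1},\qquad Y=(R-12)e_1e_1^T+\frac1k(\log B_2+\log B_3),\qquad B_j=DA_jD.$$

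For $j=2,3$ we have $e^{-R}I\le B_j\le e^RI$, so $\|\log B_j\|\le R$. Split off the first row and column:

$$B_j=\begin{pmatrix}\beta&u^T\\u&\widehat B\end{pmatrix},\qquad\log B_j=\begin{pmatrix}\phi&z^T\\z&\widehat F\end{pmatrix}.$$

Here $\beta\ge\frac89e^R$, $\|u\|\le e^{R/2}$ and $\|\widehat B\|\le1$. The two matrices commute, so $(\beta I-\widehat B)z=(\phi I-\widehat F)u$. This gives $z=O(Re^{-R/2})$.

Thus the off-diagonal block of $Y$ is $O(e^{-R/2})$, and $\|Y-(R-12)e_1e_1^T\|\le8$. So $Y$ has one eigenvalue $\lambda=R+O(1)$, and its other two eigenvalues are bounded. If $w$ is a unit eigenvector for $\lambda$, the last two rows of $Yw=\lambda w$ show that the last two entries of $w$ are $O(e^{-R/2})$. Hence $D^{-1}w=O(e^{-R/2})$, and

$$A_1^{(1)}=e^\lambda(D^{-1}w)(D^{-1}w)^T+O(1)=O(1).$$

Moreover, $\det A_1^{(1)}=(\prod_j\det A_j)^{1/k}=e^{-12}$. All the $A_j^{(1)}$ therefore lie in a compact set of positive matrices that does not depend on $k$.

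*The Cheap mean exists and tends to $C$.* Since $k-3$ of the matrices $A_j^{(1)}$ equal $C$, compactness and (20) give $A_j^{(2)}=C+O(1/k)$, uniformly in $j$.

Suppose that all $A_j^{(\nu)}$ lie in a fixed small ball about $C$, and let $\Delta_\nu=\max_{i,j}\|A_i^{(\nu)}-A_j^{(\nu)}\|$. Taylor expansion in (20) gives

$$A_i^{(\nu+1)}=\frac1k\sum_jA_j^{(\nu)}+O(\Delta_\nu^2).$$

So $\Delta_{\nu+1}=O(\Delta_\nu^2)$, and the arithmetic mean moves by $O(\Delta_\nu^2)$. As $\Delta_2=O(1/k)$, induction shows that for large $k$ the sequences remain in the ball and have a common limit $C_k=C+O(1/k)$.

*The first step fails.* Return to the original basis. For $j\ge4$ we have $L_j(C_k)\to-\log C$ and $s_j(C_k)\to4$. For $j\le3$,

$$L_j(C_k)=-\log\bigl(C_k+(e^R-1)C_k^{1/2}v_jv_j^TC_k^{1/2}\bigr).$$

The matrix inside the logarithm has one eigenvalue $e^{R+O(1)}$. By interlacing, its other two eigenvalues are bounded above and away from zero. The spectral projector of the large eigenvalue tends to the orthogonal projector $P_j$ onto $C^{1/2}v_j$. Hence $L_j(C_k)/k\to-4P_j$ and $h(s_j(C_k))/k\to2$. Since $(P_j)_{11}=1/(1+8e^{-4})$, we obtain

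$$S(C_k)_{11}\to\frac43-\frac{12}{1+8e^{-4}}<-9.1,\qquad\ell(C_k)\to h(4)+6<8.1.$$

Also $\operatorname{spr}S(I)=4$, so (4) and (5) give $s_j(G)\le s_j(I)+4$. Therefore

$$\ell_*\le h(4)+\frac3k\,h(R+4)\to h(4)+6.$$

For large $k$, both choices of the step thus satisfy $\theta_0>\frac19$, while $S(C_k)_{11}<-9$. So $I+\theta_0S(C_k)$ has a negative diagonal entry. The matrix $X_1$ is congruent to it, and hence has a negative eigenvalue. $\square$

## 5. Conclusions

With the adaptive step of Bini and Iannazzo, iteration (1) converges on the whole set $\{X:S(X)>-I\}$. This set contains the harmonic mean and meets every ray of the positive cone, and its defining constant cannot be enlarged uniformly in the data. The unscaled Cheap mean can cause a breakdown, which the scaling (19) removes. Our counterexample is extremely ill conditioned, so it does not conflict with the experiments in [4].

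Two questions are not settled here. For a step computed only once, Corollary 6 covers $1/(2\ell(X_0))$, and we do not know whether the full value $1/\ell(X_0)$ always works after scaling. We also leave open the other convergence question in [4], namely whether (20) converges for all data.
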